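\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{A Short Proof of Optimal Spatio-Temporal Decoupling,\\ with a Corrected Coverage Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-Adaptive Bayesian Conformal Prediction (SA-BCP), due to Fang and Lee, blends a kernel estimate and a discounted estimate of the score distribution, in proportions set by a threshold $K$. The title theorem of their paper identifies the threshold of least mean squared error as $V_0/M^{\cT}$, a variance divided by a squared bias. (i) We prove this theorem at full strength from a single identity, which also gives the exact cost of every other threshold. (ii) We show that their other principal result, on long-run coverage, is false as printed, even for independent bounded scores. (iii) We prove a corrected version with exact limiting coverage, using no mixing condition, drift condition or quantile expansion. It has two added hypotheses, and neither can be omitted. The technique in (i) is classical, and the gain there is one of economy.
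\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal prediction (CP) turns past forecast errors into prediction intervals \citep{Vovk05}. On a changing data stream one must decide which errors to trust: the recent ones, or those made in circumstances like the present. SA-BCP \citep{FangLee26} uses both. If past states resembling the current one have total kernel weight $D$, they receive the share $D/(D+K)$, and a discounted average of recent errors receives the rest.

We take the main theorem of that paper to be the one that gives it its title, \textbf{Optimal Spatio-Temporal Decoupling} (Theorem~2 there). Its published proof writes the mean squared error (MSE) as a rational function of $K$, differentiates, factors the derivative, and checks a second derivative. None of these steps is needed once the share is taken as the variable. Since a reader could also regard the coverage theorem (Theorem~1 there) as central, we settle that statement too.

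\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A one-identity proof of the main theorem,} including global optimality and uniqueness of the stationary point (Theorem~\ref{thm:mse}). The same identity bounds the cost of a mistuned threshold (Corollary~\ref{cor:cost}).
\item \textbf{A corrected coverage guarantee.} The long-run coverage error equals the average bias of the \emph{spatial} channel (Theorem~\ref{thm:coverage}). Coverage is therefore exact when that bias vanishes (Corollary~\ref{cor:exact}).
\item \textbf{Two counterexamples} to the printed coverage theorem, one for each hypothesis we add (Propositions~\ref{prop:A} and~\ref{prop:B}).
\end{enumerate}

\textbf{Findings.} At the optimal threshold $K^*$, the temporal channel is worth exactly $K^*$ additional units of spatial evidence. Its influence is transient: if the states grow at most polynomially, its share tends to zero along a set of times of density one.

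\textbf{Paper organization.} Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:method} defines the algorithm and the error model. Section~\ref{sec:theory} contains the guarantees. It opens with the main theorem, whose proof uses nothing that comes later. Section~\ref{sec:stress} gives the counterexamples, and Section~\ref{sec:discussion} the limitations.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Credibility and combined estimators.} The share $D/(D+K)$, with $K$ a ratio of second moments, is the credibility factor of \citet{Buhlmann67}. Its optimality is an instance of weighting estimators inversely to their mean squared errors, as in \citet{BatesGranger69}. \citet{ShiuSing04} derive credibility factors from orthogonal projections and similar triangles, and theirs is the closest earlier alternative to differentiation that we know. We use only a completed square and claim no priority for that device. Corollary~\ref{cor:cost} is a two-term Kantorovich inequality, in the spirit of the bound of \citet{Tukey48} for approximate weights.

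\noindent\textbf{Weighted and state-matched CP.} \citet{Barber23} bound the coverage loss of CP with weights fixed in advance. For weights driven by a state, \citet{Opoku26} split the coverage error into a weighted bias and a sampling error, assuming that the scores are independent given the path of the states. \citet{HanLin26} give a related decomposition and assume uniform local concentration. We use the same standard split. Here the states contain past scores, so we prove the required concentration directly.

\noindent\textbf{Local averaging without mixing.} Covering the state space to control time-averaged error for arbitrary inputs is an idea of \citet{KulkarniPosner95}. \citet{Delattre11} analyze kernel regression with martingale noise in terms of a random occupation time. Lemma~\ref{lem:local} combines these ideas with the usual exponential supermartingale \citep{Freedman75}.

\section{Methodology}
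\label{sec:method}

\subsection{Problem Setup and Notation}

For $t=0,1,\dots$, a forecast $\hat f_t$ of $Y_t$ produces the score $E_t=|Y_t-\hat f_t|$. Write $\cF_{t-1}$ for the past and $F_t(r)=\Pp(E_t\le r\mid\cF_{t-1})$. The state is the $\cF_{t-1}$-measurable vector
\[
S_t=(E_{t-w},\dots,E_{t-1},\hat f_{t-w},\dots,\hat f_{t-1})\in\mathbb{R}^d,\qquad d=2w,
\]
with zeros at negative times. After finitely many default values, the bandwidths are $h_{t,j}=\hat\sigma_{t,j}\,t^{-1/(d+4)}$, where $\hat\sigma_{t,j}^2$ is the empirical variance of $S_{0,j},\dots,S_{t-1,j}$. They are taken to be positive, as the algorithm requires. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm.

\subsection{Spatio-Temporal Decoupling}

The kernel weights, total evidence and spatial share of \citet{FangLee26} are
\[
k_i(s,h)=\exp\Big(-\frac12\sum_{j=1}^d\frac{(s_j-S_{i,j})^2}{h_j^2}\Big),\qquad
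k_{t,i}=k_i(S_t,h_t),\qquad D_t=\sum_{i<t}k_{t,i},\qquad \pi_t=\frac{D_t}{D_t+K}.
\]
With a discount $\beta\in(0,1)$, the spatial and temporal channels are
\[
\hat F^{\cS}_t(r)=\frac{\sum_{i<t}k_{t,i}\,\I(E_i\le r)}{D_t},\qquad
\hat F^{\cT}_t(r)=\frac{\sum_{i<t}\beta^{t-1-i}\,\I(E_i\le r)}{\sum_{i<t}\beta^{t-1-i}}.
\]
A uniform prior on $[0,R]$ enters with weight $\lambda_t=(1+t)^{-1/2}$, giving, for $r\ge0$,
\[
\hat F_t(r)=(1-\lambda_t)\big[\pi_t\hat F^{\cS}_t(r)+(1-\pi_t)\hat F^{\cT}_t(r)\big]+\lambda_t\min(r/R,1).
\]
For $\alpha\in(0,1)$, the interval has half-width $\hat q_t=\inf\{r:\hat F_t(r)\ge1-\alpha\}$. Because $\hat F_t$ has jumps, this is how we read the equation $\hat F_t(\hat q_t)=1-\alpha$. The coverage error is
\[
G_T=\frac1T\sum_{t=1}^T\I(E_t\le\hat q_t)-(1-\alpha).
\]

\subsection{The Pointwise Error Model}
\label{sec:model}

The main theorem concerns one time $t$ and the conditional $(1-\alpha)$-quantile $r^*$ at the current state. Fang and Lee work in the following model, which we adopt unchanged. The evidence $D=D_t>0$ is held fixed and the vanishing prior is omitted. At $r^*$, the spatial error $X$ has mean zero and variance $V_0/D$, where $V_0=\alpha(1-\alpha)$. The temporal error is a pure bias $b$, with $b^2=M^{\cT}$. Thus
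\[
\MSE(K)=\E\big[(\pi X+(1-\pi)b)^2\big],\qquad \pi=\frac{D}{D+K},\quad K\ge0 .
\]
Their formula for the optimum presupposes $M^{\cT}>0$.

\section{Theoretical Guarantees}
\label{sec:theory}

\begin{theorem}[Optimal Spatio-Temporal Decoupling; Fang and Lee]
\label{thm:mse}
In the model of Section~\ref{sec:model}, $K^*=V_0/M^{\cT}$ is the only stationary point of $\MSE$ and its only global minimizer.
\end{theorem}

\begin{proof}
Let $\pi^*=D/(D+K^*)$, so that $V_0/D+M^{\cT}=M^{\cT}/\pi^*$. Since $\E X=0$,
\begin{equation}
\label{eq:square}
\frac{\MSE(K)}{M^{\cT}}\;=\;1-2\pi+\frac{\pi^2}{\pi^*}\;=\;1-\pi^*+\frac{(\pi-\pi^*)^2}{\pi^*}.
\end{equation}
This parabola has its vertex at $\pi^*$, and $\pi$ decreases in $K$ with nowhere vanishing slope.
\end{proof}

The minimum is $M^{\cT}(1-\pi^*)=V_0/(D+K^*)$, the variance that the spatial channel would have with $K^*$ more units of evidence.

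\begin{corollary}[Cost of a mistuned threshold]
\label{cor:cost}
For all $K>0$,
\[
\frac{\MSE(K)}{\MSE(K^*)}=1+\frac{D\,(K-K^*)^2}{K^*(D+K)^2}\le\frac{(K+K^*)^2}{4KK^*}.
\]
\end{corollary}

\begin{proof}
Divide \eqref{eq:square} by $1-\pi^*$, substitute for $\pi$ and $\pi^*$, and use $(D+K)^2\ge4DK$.
\end{proof}

For example, Fang and Lee search twelve geometrically spaced thresholds in $[10^{-3},10^3]$. Any $K^*$ in that range is within a factor $10^{3/11}$ of one of them, which then has excess MSE below $11\%$ for every $D$.

We turn to coverage. Theorem~1 of \citet{FangLee26} assumes that the scores are $\phi$-mixing with summable coefficients, that the $F_t$ have bounded Lipschitz densities $f_t$, and that $\sum_{t\le T}d_{\mathrm{TV}}(F_t,F_{t+1})=o(T)$. It asserts that, almost surely,
\begin{equation}
\label{eq:printed}
\limsup_{T}|G_T|\le\Big|\limsup_T\frac1T\sum_{t=1}^T(1-\pi_t)\,\mathrm{bias}^{\cT}_t\Big|
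+\frac{\sup_t|f_t'(r_t^*)|}{2\inf_tf_t(r_t^*)^2}\big(c(1-\beta)+o(1)\big),
\end{equation}
where $F_t(r_t^*)=1-\alpha$, $\mathrm{bias}^{\cT}_t=\E\hat F^{\cT}_t(r_t^*)-F_t(r_t^*)$, and $c$ is absolute. The published argument takes the spatial bias to vanish, which does not follow from these assumptions. To state a correct version, let
\[
\bar F_t=\frac1{D_t}\sum_{i<t}k_{t,i}F_i
\]
be the distribution function that the spatial channel actually estimates. Fix $K\in(0,\infty)$ and consider three conditions.
\begin{itemize}
\item[(A1)] The $F_t$ have densities bounded by a common constant $B$.
\item[(A2)] Almost surely, $|S_t|$ grows at most polynomially in $t$.
\item[(A3)] Almost surely, $\frac1T\sum_{t=1}^T\|\bar F_t-F_t\|\to0$.
\end{itemize}
The first is among the original assumptions. The other two are added.

\begin{lemma}[Local averaging]
\label{lem:local}
Under (A1) and (A2), there is almost surely a set of times of density one along which $D_t\ge e^{-2d}\,t^{1/(d+4)}$ and $\|\hat F_t-\bar F_t\|\to0$.
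\end{lemma}

\begin{proof}
The quantity $t\hat\sigma_{t,j}^2=\min_m\sum_{i<t}(S_{i,j}-m)^2$ is nondecreasing and eventually positive. With (A2), this gives a random integer $a\ge1$ such that, for all large $t$, we have $\max_{i\le t}|S_i|\le t^a$ and $1/t\le h_{t,j}\le t^a$. We discard the finitely many earlier times.

\emph{(i) Most times have much evidence.} Put $L=T^{1/(d+4)}$ and $\rho=L^{1/d}$. Group the times $t\le T$ by the vector $(\lfloor\log_2h_{t,j}\rfloor)_{j\le d}$. There are $O(\log^dT)$ groups.

Consider a group whose last time is $\tau$. By Chebyshev's inequality for the sample $S_0,\dots,S_{\tau-1}$, all but $1+dT/\rho^2$ of the group's states lie within $\rho\hat\sigma_{\tau,j}\le\rho Lh_{\tau,j}$ of the sample mean in every coordinate $j$. Cover this box by $O((\rho L)^d)=O(L^{d+1})$ disjoint cells with sides $h_{\tau,j}$. If $i<t$ belong to the group and their states share a cell, then $k_{t,i}\ge e^{-2d}$, because $h_{\tau,j}<2h_{t,j}$. Hence $D_t\ge e^{-2d}L$ at all but the group's first $\lceil L\rceil$ visits to each cell. In total, the number of $t\le T$ with $D_t<e^{-2d}t^{1/(d+4)}$ is
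\[
O\big((T/\rho^2+L^{d+2})\log^dT\big)=o(T).
\]

\emph{(ii) Much evidence means little noise.} Fix $t\ge3$ and a deterministic triple $(s,h,r)$. Put $\varepsilon=1/\log t$, $k_i=k_i(s,h)$ and $\xi_i=\I(E_i\le r)-F_i(r)$. The weight $k_i\in[0,1]$ is $\cF_{i-1}$-measurable, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore $\E[\exp(\pm\varepsilon k_i\xi_i-\varepsilon^2k_i)\mid\cF_{i-1}]\le1$. Multiplying over $i<t$ and applying Markov's inequality shows that
\begin{equation}
\label{eq:noise}
\Big|\sum_{i<t}k_i\xi_i\Big|\le\frac1{\log t}\sum_{i<t}k_i+\log^3t
\end{equation}
fails with probability at most $2\exp(-\log^2t)$. The box $[-t^a,t^a]^d\times[1/t,t^a]^d\times[0,t^a]$ contains polynomially many triples with coordinates in $t^{-2}\mathbb{Z}$. By Borel--Cantelli, applied for each integer $a$, almost surely \eqref{eq:noise} holds at all of them for all large $t$.

On this box the partial derivatives of $k_i(s,h)$ are at most $t$ in absolute value. Rounding $(S_t,h_t)$ to the grid therefore changes each sum in \eqref{eq:noise} by at most $2d$. Monotonicity and (A1) handle values of $r$ between grid points. Beyond $t^a$ we have $\hat F^{\cS}_t=1$, so the discrepancy from $\bar F_t$ only decreases. Thus, for large $t$,
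\[
\|\hat F^{\cS}_t-\bar F_t\|\le\frac1{\log t}+\frac{\log^3t+4d}{D_t}+\frac B{t^2}.
\]
Also $\|\hat F_t-\hat F^{\cS}_t\|\le\lambda_t+K/D_t$. Both bounds tend to zero along the times found in (i).
\end{proof}

\begin{theorem}[Coverage Error Equals Spatial Bias]
\label{thm:coverage}
Under (A1) and (A2), almost surely,
\[
G_T-\frac1T\sum_{t=1}^T(F_t-\bar F_t)(\hat q_t)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
The expression is the average of
\[
\big[\I(E_t\le\hat q_t)-F_t(\hat q_t)\big]+\big[\bar F_t(\hat q_t)-(1-\alpha)\big].
\]
The first bracket is a martingale difference bounded by $1$. Its average exceeds $\eta$ in absolute value with probability at most $2e^{-\eta^2T/2}$ \citep{Azuma67}, so it tends to zero almost surely. For the second, $\hat F_t(\hat q_t-)\le1-\alpha\le\hat F_t(\hat q_t)$ and $\bar F_t$ is continuous, so
\begin{equation}
\label{eq:quantile}
|\bar F_t(\hat q_t)-(1-\alpha)|\le\|\hat F_t-\bar F_t\|\le1 .
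\end{equation}
Its average tends to zero by Lemma~\ref{lem:local}.
\end{proof}

\begin{corollary}[Exact coverage]
\label{cor:exact}
Under (A1)--(A3), $G_T\to0$ almost surely, so \eqref{eq:printed} holds with zero on the right. Given (A1) and (A2), condition (A3) holds whenever $F_t=F(\cdot\mid S_t)$ for a map $s\mapsto F(\cdot\mid s)$ that is uniformly continuous in the supremum norm, and $|h_t|^2\log t\to0$ almost surely.
\end{corollary}

\begin{proof}
The first claim is immediate from Theorem~\ref{thm:coverage}. For the second, let $\omega$ be the modulus of continuity. Separating the states within distance $\delta$ of $S_t$ from the others gives
\[
\|\bar F_t-F_t\|\le\omega(\delta)+\frac t{D_t}\exp\Big(-\frac{\delta^2}{2|h_t|^2}\Big).
\]
The last term tends to zero along the times of Lemma~\ref{lem:local}. Average over $t$ and let $\delta\downarrow0$.
\end{proof}

The bandwidth condition holds whenever the empirical variances stay bounded. No estimate above involves $\beta$, and Azuma's inequality is applied separately at each horizon. Both results therefore also hold for a horizon-dependent discount $\beta_T$.

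\section{Stress Scenarios}
\label{sec:stress}

We now show that \eqref{eq:printed} fails under its printed assumptions, and that Corollary~\ref{cor:exact} needs both (A2) and (A3). Let $Z_0,Z_1,\dots$ be independent with a common distribution function $H$. Its density is a trapezoid on $[0,R]$, vanishing at both ends, with sides steep enough that the $(1-\alpha)$-quantile is interior to the flat top. We prescribe deterministic forecasts and independent scores, and set $Y_t=\hat f_t+E_t$. Each score is $Z_t$ or $Z_t/2$. Hence the mixing and density assumptions hold, and the curvature term in \eqref{eq:printed} is zero.

\begin{proposition}[Scenario A: runaway forecasts]
\label{prop:A}
Let $\hat f_t=2^t$, $E_t=Z_t$, $\alpha\ne\frac12$ and $\beta<\min(\alpha,1-\alpha)$. Then (A1), (A3) and the printed assumptions hold, and the right side of \eqref{eq:printed} is zero. Yet $G_T\to\alpha-\frac12$ almost surely.
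\end{proposition}

\begin{proof}
All $F_t$ equal $H$, so there is no drift, $\mathrm{bias}^{\cT}_t=0$ and $\bar F_t=F_t$. The last coordinate of $S_t$ is $2^{t-1}$, while those of earlier states lie in $[0,2^{t-2}]$. Hence $\hat\sigma_{t,d}\le2^{t-2}$ and $D_t\le t\exp(-t^{2/(d+4)}/2)\to0$. The atom of $\hat F_t$ at $E_{t-1}$ therefore has mass tending to $1-\beta>\max(\alpha,1-\alpha)$, which forces $\hat q_t=E_{t-1}$ for large $t$. By the strong law, applied separately to even and odd $t$, the events $\{E_t\le E_{t-1}\}$ have frequency $\frac12$.
\end{proof}

The second example has bounded states and shrinking bandwidths, and it works for every choice of parameters. Call $t$ \emph{calm} if $4^m<t\le2\cdot4^m$ for some integer $m\ge0$.

\begin{proposition}[Scenario B: alternating volatility]
\label{prop:B}
Let $\hat f_t=(-1)^t$, with $E_t=Z_t/2$ at calm times and $E_t=Z_t$ otherwise. For all $\alpha,\beta,K,w$, conditions (A1), (A2) and the printed assumptions hold, and the right side of \eqref{eq:printed} is zero. Yet $\limsup_T|G_T|>0$ with positive probability.
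\end{proposition}

\begin{proof}
The law changes $O(\log T)$ times before $T$, so the drift is sublinear. If $F_{t-\ell}=\dots=F_t$, then $|\mathrm{bias}^{\cT}_t|\le\beta^\ell$. Thus $\sum_{t\le T}|\mathrm{bias}^{\cT}_t|=O(\log T)$, and the right side of \eqref{eq:printed} vanishes.

Let $n=4^m\to\infty$ and $t\in(2n,4n]$. All estimates below are uniform in such $t$. If $u_t$ is the fraction of $D_t$ contributed by calm times, then
\begin{equation}
\label{eq:stale}
(\bar F_t-F_t)(r)=u_t\,\big(H(2r)-H(r)\big)\ge0 .
\end{equation}

\emph{(i) Calm times keep a fixed share of the weight.} Put $\delta=n^{-1/(d+4)}$, $N=n\delta^w\to\infty$ and $e_i=(E_{i-w},\dots,E_{i-1})$. The states are bounded, the forecasts alternate, and the non-calm times have lower density $\frac13$. By the strong law, every $\hat\sigma_{t,j}$ eventually stays between two positive constants. So, outside an event of probability $o(1)$, we have $c_1\delta\le h_{t,j}\le c_2\delta$ for all $j$, with constants $c_1,c_2>0$. In that case
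\[
D_t\le\sum_{i<t}\exp\big(-|e_t-e_i|^2/(2c_2^2\delta^2)\big).
\]
This sum has mean $O(N)$, because $e_t$ has a bounded density and is independent of $e_i$ for $i\le t-w$.

Fix a closed interval $J\subset(0,R/2)$ of positive length. Then $\Pp(e_t\in J^w)\ge\theta$ for a constant $\theta>0$. Consider the times $i\in(n+w,2n-w]$ with $i\equiv t\pmod{2w}$, whose number is of order $n$. They are calm, and their states have the same forecast coordinates as $S_t$. Their windows $e_i$ consist of calm scores and are independent of one another and of $e_t$.

Conditionally on any value of $e_t$ in $J^w$, the number of these times with $|e_i-e_t|\le\delta$ is binomial, with mean at least a constant multiple of $N$. By Chebyshev's inequality it exceeds half its mean with probability $1-o(1)$. Under the bandwidth bounds, each such time has weight at least $\exp(-1/(2c_1^2))$. By Markov's inequality there is a constant $C$ with $\Pp(D_t>CN)\le\theta/2+o(1)$. Consequently, for some constant $u>0$,
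\[
\Pp(u_t\ge u)\ge\theta/2-o(1).
\]

\emph{(ii) This share lowers coverage.} We have $H(r)\le\bar F_t(r)\le H(2r)$. By Lemma~\ref{lem:local} and \eqref{eq:quantile}, almost surely $H(\hat q_t)\le1-\alpha/2$ and $H(2\hat q_t)\ge(1-\alpha)/2$ on a set of times of density one. These inequalities confine $\hat q_t$ to a fixed compact subset of $(0,R)$, on which $H(2r)-H(r)\ge\gamma$ for some $\gamma>0$.

The coverage error over $(2n,4n]$ is $2G_{4n}-G_{2n}$. Theorem~\ref{thm:coverage}, \eqref{eq:stale}, part (i) and bounded convergence give
\[
\limsup_{m\to\infty}\E\,[\,2G_{4n}-G_{2n}\,]\le-u\gamma\theta/2<0 .
\]
If $G_T$ tended to zero almost surely, this expectation would tend to zero.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

\noindent\textbf{What becomes simpler.} Identity~\eqref{eq:square} replaces both derivative computations in the published proof of the main theorem. It needs no auxiliary lemma or projection theorem, and it displays the optimum, its uniqueness and the excess error together. For coverage, inequality~\eqref{eq:quantile} replaces the second-order quantile expansion, so neither the derivative of the density nor a lower bound on it appears.

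\noindent\textbf{Limitations.} \textbf{(L1)} The original proof of the main theorem was already short, so the saving is modest. Like the original, Theorem~\ref{thm:mse} concerns the model of Section~\ref{sec:model}, and we do not claim that this model gives the exact risk of the running algorithm. \textbf{(L2)} The coverage theorem cannot be proved in its printed generality. Our corrected version adds (A2) and (A3). Its proof is longer than the published argument once Lemma~\ref{lem:local} is counted. \textbf{(L3)} We do not examine the guarantees for rolling-origin selection of $K$ (Theorem~3 of the original paper).

\noindent\textbf{Conclusion.} The optimal threshold of SA-BCP is a credibility constant, and one completed square proves its optimality. Long-run coverage depends on a different question: whether past states that look like the present one also had the present score distribution.

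\end{document}
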